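# Prescribed-Time Navigation from Every Admissible Start by Smooth Range Feedback in Unknown Bounded Workspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The InPTC scheme of Shao et al. steers a wheeled mobile robot among separated circular obstacles, from almost every initial position, to a neighborhood of its goal within a prescribed time $T$. This article removes the exceptional initial positions, the assumptions on shape and separation, and the terminal error.

We prove that one smooth function of time, position and distance to the nearest obstacle serves as a planner in every bounded static environment of a given dimension $m\ge2$. It reaches the goal at time $T$ from every position connected to the goal with a given clearance $\epsilon$, and gives up an arbitrarily small preassigned part of that clearance. It needs exact measurements, but no map, memory, switching logic or randomness. With a tube-following controller, the robot is exactly at the goal at time $T$ under any bounded matched disturbance of unknown size. If the disturbance and the workspace have known bounds and a short-range scan is available, the reference trajectory can be dropped.

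The input is bounded along each trajectory. When an obstacle can be encircled, this bound is not uniform over trajectories and the goal is not Lyapunov stable. No globally convergent, locally Lipschitz, memoryless feedback avoids these two defects. The results are existence theorems, not practical algorithms.

## I. Introduction

A wheeled mobile robot (WMR) with a deadline must reach its goal on time and without collision, often among obstacles that it detects only at short range. Shao et al. [1] address this task with InPTC, which pairs a continuous reactive planner with a tube-following controller. For separated discs in a convex workspace, their planner reaches the goal at a prescribed time from almost every initial position [1, Theorems 2 and 3]. The remaining trajectories stop behind an obstacle. The disturbed robot follows the plan up to a small residual error [1, Theorem 4].

Earlier navigation laws are either map-based or reactive. Among the former, navigation functions [2] converge almost globally. Vrohidis et al. [3] use a time-varying field in sphere worlds to reach a neighborhood of the goal in a preset time. Tube constructions [4], [5] meet deadlines for target sets when the obstacles are given. The reactive laws of Arslan and Koditschek [6], Berkane [7], and Smaili and Berkane [8] need no map. Their convergence is almost global and requires separated, sufficiently curved convex obstacles.

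Topology prevents global asymptotic stabilization by continuous feedback [9], [10], so global results use further resources. Sawant et al. [11] use hybrid logic for unknown nonconvex planar obstacles, and Zhang et al. [12] use it for unicycles among discs. Elamvazhuthi [13] injects noise. Timperi et al. [14] give a single action sequence that eventually visits a goal region in every sufficiently regular planar environment, in a model where blocked moves have no effect.

The topological obstruction concerns stability, not convergence. The textbook system $\dot\vartheta=1-\cos\vartheta$ on the circle converges to $0$ from every point. It is not evident that a reactive planner can exploit this, since a time-invariant one must have a spurious stationary point in some environment (Remark 2). We show that a clock is enough. The contributions are the following.

1. One smooth planner, which reads only the position and a truncated distance, converges at time $T$ from **every** admissible initial position in **every** bounded static environment (Theorem 3). Admissible means connected to the goal with clearance $\epsilon$. To our knowledge, no continuous memoryless reactive law was known to converge from every such position, even among discs.
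2. With tube following, the WMR arrives exactly at time $T$ under bounded matched disturbances of unknown size, and the input is bounded along each trajectory (Theorem 4).
3. Given a local scan and bounds on the disturbance and the workspace, global convergence holds even when the disturbance acts on the memoryless loop itself. The $L^1$ norm of the input is then uniformly bounded (Theorem 5). If an obstacle can be encircled, no $L^p$ norm with $p>1$ can be (Proposition 1).

The main step shows that a reactive field can reproduce the net effect of an arbitrary map-based motion, for finitely many maps at once. It rests on Thurston's simplicity theorem [19]. Control on diffeomorphism groups goes back to Agrachev and Caponigro [15], and computing with commutators is in the spirit of Barrington [16]. The time scale transformation comes from [1], [17], and scaling the state by a singular gain from [18].

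Section II states the problem, and Section III constructs the planner and the controllers. Section IV proves the limitations, and Section V concludes.

*Notations:* $\mathcal B(p,a)$ is the open ball with center $p$ and radius $a$, and $\mathrm d_{\mathcal A}(x)$ is the distance from $x$ to a set $\mathcal A$. Smooth means $C^\infty$. Along trajectories, a dot denotes $d/dt$ and a prime denotes $d/ds$.

## II. Problem Statement

### A. Kinematics of wheeled mobile robots

As in [1], we control a point at offset $\ell$ from the wheel axis, where $0<|\ell|\le1$. Its position $x\in\mathbb R^2$ obeys

$$\dot x=R(\theta)(u+u_d),\qquad R(\theta)=\begin{bmatrix}\cos\theta&-\ell\sin\theta\\ \sin\theta&\ell\cos\theta\end{bmatrix}.\tag{1}$$

Here $\theta$ is the heading, $u$ collects the linear and angular velocity commands, and $u_d$ is a disturbance. We have $\|R\|=1$ and $\|R^{-1}\|=1/|\ell|$.

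**Assumption 1.** The disturbance is measurable and $\|u_d(t)\|\le d$ for some unknown constant $d$.

### B. Operating environment

The planning results hold in $\mathbb R^m$ for any $m\ge2$, and the WMR is the case $m=2$. The goal is the origin. Let $\mathcal O$ be the closed set of positions at which the robot's circumscribed ball meets an obstacle or the exterior of the workspace. Walls thus count as obstacles. The free space is $\mathcal X:=\mathbb R^m\setminus\mathcal O$. Fix a safety margin $\epsilon>0$.

**Assumption 2.** The set $\mathcal O$ is static, $\mathcal X$ is bounded, and $\mathrm d_{\mathcal O}(0)\ge\epsilon$.

Nothing is assumed about the number, shape, regularity or separation of the obstacles. The admissible initial positions form the set $\mathcal X_\epsilon$, the connected component of $\{\mathrm d_{\mathcal O}\ge\epsilon\}$ that contains the goal. All measurements are exact.

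### C. Problem formulation

**Problem 1.** Given $\epsilon>0$, $T>0$ and a tolerance $\delta\in(0,\epsilon/4]$, find one reactive control law with the following property. Under Assumptions 1 and 2, every solution of (1) with $x(0)\in\mathcal X_\epsilon$ has a bounded input, satisfies $x(T)=0$, and keeps $\mathrm d_{\mathcal O}(x(t))>\epsilon-4\delta$ for all $t\ge0$.

## III. Main Results

For each possible coarse map we build a potential whose critical points all lie near the goal. One reactive field then imitates the gradient flow of the potential that belongs to the true map. Finally, the ball containing the critical points is shrunk to the goal as $t\to T$.

### A. Preliminaries

**Definition 1.** For an open set $U\subset\mathbb R^m$, let $G(U)$ be the group of end maps of smooth isotopies that start at the identity and fix all points outside a compact subset of $U$. The time-dependent velocity field of such an isotopy is a *generator* of its end map.

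By reparametrizing time, we can run a generator in any time slot and make it vanish near both ends of the slot. We always do so, which makes concatenations smooth. We recall three classical facts.

**Theorem 1** ([19], [20, Ch. 2]; for item 3 also the disc theorem [21, Ch. 8]). *Let $U\subset\mathbb R^m$ be nonempty, open and connected, with $m\ge2$.*

1. *$G(U)$ is simple and equals its commutator subgroup.*
2. *If $U$ is the union of open sets $U_i$, then the subgroups $G(U_i)$ generate $G(U)$.*
3. *Given orientation-preserving germs of diffeomorphisms at finitely many distinct points of $U$, with distinct image points in $U$, some element of $G(U)$ has these germs.*

Fix a locally finite cover of $\mathbb R^m$ by *cells*

$$D_0=\mathcal B(0,2\delta),\qquad D_j=\mathcal B(p_j,\delta)\ \text{ with }\ \|p_j\|\ge2\delta,\quad j\ge1.$$

Only $D_0$ meets the ball $\{\|y\|\le\delta\}$. Call $D_j$ *clear* if $j=0$ or $\mathrm d_{\mathcal O}(p_j)>\epsilon-\delta$. Under Assumption 2, finitely many cells are clear, and $\mathrm d_{\mathcal O}>\epsilon-2\delta$ on each of them. Every cell that meets $\mathcal X_\epsilon$ is clear.

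**Definition 2.** A *pattern* is a finite index set $S\ni0$ such that $U_S:=\bigcup_{j\in S}D_j$ is connected. The *pattern of $\mathcal O$* indexes the clear cells that lie in the goal's component of the union of all clear cells.

If $S$ is the pattern of $\mathcal O$, then $\mathcal X_\epsilon\subset U_S$, and every clear cell with index outside $S$ is disjoint from $U_S$.

**Definition 3.** Let $P\subset\mathcal B(0,\delta)$ be finite. A *gate* avoiding $P$ is a pair $(j,\psi)$ with $\psi\in G(D_j\setminus P)$. A *word* is a finite sequence of such gates. Its *$S$-value* is the map obtained by applying, in order, those $\psi$ for which $j\in S$.

A gate depends on the status of one cell only. Nevertheless, the value of a word can depend on the whole pattern in an arbitrary way.

**Lemma 1.** *Let $\mathcal S$ be a finite family of patterns, and choose any $\varphi_S\in G(U_S\setminus P)$ for each $S\in\mathcal S$. Then one word avoiding $P$ has $S$-value $\varphi_S$ for all $S\in\mathcal S$.*

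*Proof.* We use the classical Goursat–Hall argument for products of simple groups. The set $U_S\setminus P$ is connected because $m\ge2$, so Theorem 1 applies to $G_S:=G(U_S\setminus P)$. Words can be concatenated and inverted, so their tuples of values form a subgroup $\Gamma\subset\prod_{S\in\mathcal S}G_S$. By Theorem 1(2), each projection $\pi_S:\Gamma\to G_S$ is onto.

We claim that $(\pi_S,\pi_{S'})$ maps $\Gamma$ onto $G_S\times G_{S'}$ whenever $S\ne S'$. By symmetry, assume that there is $j\in S\setminus S'$. The subgroup $\pi_S(\ker\pi_{S'})$ is normal in $G_S$. It is nontrivial, as a single gate $(j,\psi)$ with $\psi\neq\mathrm{id}$ shows. By simplicity it equals $G_S$. The image of $\Gamma$ therefore contains $G_S\times\{\mathrm{id}\}$ and projects onto $G_{S'}$, which proves the claim.

Now fix $S$. For $\mathcal A\subset\mathcal S\setminus\{S\}$, put $H(\mathcal A):=\pi_S\big(\bigcap_{S'\in\mathcal A}\ker\pi_{S'}\big)$. The claim gives $H(\{S'\})=G_S$. A commutator is trivial in every coordinate in which one of its two entries is trivial. Hence

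$$[H(\mathcal A_1),H(\mathcal A_2)]\subset H(\mathcal A_1\cup\mathcal A_2).$$

Since $[G_S,G_S]=G_S$, induction gives $H(\mathcal S\setminus\{S\})=G_S$. Thus $\Gamma$ contains every factor and is the whole product. ∎

### B. Prescribed-time path planning

A robot that has settled near the goal can no longer sense the obstacles. The potentials of all patterns must therefore look alike near their critical points, although the sets $U_S$ differ in topology. We arrange this with infinitely many critical points.

Fix $q$ with $\|q\|=\delta/10$, and distinct unit vectors $e_1,e_2,\dots$ with $e_1=-q/\|q\|$. Define

$$z_{a,i}:=q+\frac{\|q\|}{a\,i}\,e_a,\qquad Z:=\{z_{a,i}: a,i\ge1\}.$$

Then $z_{1,1}=0$, all points of $Z$ satisfy $\|z\|\le\delta/5$, and $q$ is the only accumulation point of $Z$. The points with a common $a$ form *row $a$*.

Choose $\lambda_a\in\{0,\dots,m\}$ so that $\lambda_1=0$ and each value occurs infinitely often. Assign to $z_{a,i}$ the *index* $\lambda_a$ if $i$ is odd, and $|\lambda_a-1|$ if $i$ is even. For a point $z$ of index $\lambda$, put

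$$J_z:=\operatorname{diag}(-I_\lambda,I_{m-\lambda}),\qquad Q_z(y):=\tfrac12(y-z)^\top J_z(y-z).$$

**Lemma 2.** *For every pattern $S$, there is a smooth function $V_S:U_S\setminus\{q\}\to\mathbb R$ with compact sublevel sets and critical set exactly $Z$, such that $V_S-Q_z$ is constant near each $z\in Z$.*

*Proof.* See Appendix A. ∎

We now build a field $f(s,y,\varrho)$ in three steps. Here $s\in[0,\infty)$ is a stretched time, and $\varrho$ stands for the reading $\mathrm d_{\mathcal O}(y)$. No choice below depends on $\mathcal O$.

*1) The $k$-th word.* Enumerate $Z$ starting with $0$, and let $Z_k$ consist of its first $k$ points. Let $\mathcal S_k$ be the family of patterns contained in $\{0,\dots,k\}$.

Choose a smooth field $g_k$, compactly supported in $D_0\setminus\{q\}$, that equals $-\nabla Q_z$ near each $z\in Z_k$. For $S\in\mathcal S_k$, choose a smooth cutoff $\chi_{S,k}$ with values in $[0,1]$ and compact support in $U_S\setminus\{q\}$, equal to $1$ near $Z_k\cup\{V_S\le k\}$. Write $\Phi_k^s$ and $\Phi_{S,k}^s$ for the flows of $g_k$ and $-\chi_{S,k}\nabla V_S$.

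These two fields vanish on $Z_k$ and agree near it. So the isotopy $\Phi_{S,k}^s\circ\Phi_k^{-s}$, $0\le s\le1$, is compactly supported in $U_S\setminus(Z_k\cup\{q\})$. Lemma 1 gives a word avoiding $Z_k\cup\{q\}$ whose $S$-value is

$$\Phi_{S,k}^1\circ\Phi_k^{-1}\qquad\text{for every }S\in\mathcal S_k.\tag{2}$$

*2) Running a gate from the range reading.* Put $\omega_k:=\delta/(4k)$. Choose smooth functions $\zeta,\zeta_k:\mathbb R\to[0,1]$ with

$$\zeta(\varrho)=\begin{cases}0,&\varrho\le\epsilon-3\delta,\\1,&\varrho\ge\epsilon-2\delta,\end{cases}\qquad \zeta_k(\varrho)=\begin{cases}0,&\varrho\le\epsilon-\delta+\omega_k,\\1,&\varrho\ge\epsilon-\delta+2\omega_k.\end{cases}$$

Consider a gate $(j,\psi)$ of the $k$-th word. If $j=0$, run a generator of $\psi$ that is compactly supported in $D_0\setminus(Z_k\cup\{q\})$.

If $j\ge1$, pick $\tau\ne\mathrm{id}$ in $G(\mathcal B(p_j,\omega_k))$. Since $G(D_j)$ is simple, $\psi$ is a finite product of conjugates $\sigma\circ\tau^{\pm1}\circ\sigma^{-1}$ with $\sigma\in G(D_j)$. For each conjugate, fix a generator of $\sigma$ supported in $D_j$, and run in turn:

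- the time reversal of this generator, multiplied by $\zeta(\varrho)$;
- a generator of $\tau^{\pm1}$ supported in $\mathcal B(p_j,\omega_k)$, multiplied by $\zeta_k(\varrho)$;
- the generator of $\sigma$, multiplied by $\zeta(\varrho)$.

**Lemma 3.** *Let $j\ge1$ and $\varrho=\mathrm d_{\mathcal O}(y)$. The net map of this procedure is a homeomorphism that fixes every point outside $D_j$. It is the identity if $D_j$ is not clear. It equals $\psi$ if $\mathrm d_{\mathcal O}(p_j)\ge\epsilon-\delta+3\omega_k$.*

*Proof.* The fields are Lipschitz in $y$ and supported in $D_j$, which gives the first statement. The first and third motions of each conjugate are inverse to each other in every environment.

If $D_j$ is not clear, then $\mathrm d_{\mathcal O}<\epsilon-\delta+\omega_k$ on $\mathcal B(p_j,\omega_k)$. The middle motion is then trivial, and the other two cancel.

If $\mathrm d_{\mathcal O}(p_j)\ge\epsilon-\delta+3\omega_k$, then $\zeta_k(\mathrm d_{\mathcal O})=1$ on $\mathcal B(p_j,\omega_k)$ and $\zeta(\mathrm d_{\mathcal O})=1$ on $D_j$. Every conjugate is then executed exactly. ∎

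*3) The schedule.* Fix a smooth function $\mu\ge0$ with support in $(0,\frac12)$ and integral $1$, and extend it with period $1$. *Round $k$* lasts one unit of $s$. It runs $\mu(s)g_k(y)$ in its first half and the gates of the $k$-th word in its second half.

The fields of these gates vanish near $Z_k$. Hence there is $\rho_k\in(0,\delta/5)$ such that, for every reading, the field of round $k$ equals

$$-\mu(s)J_z(y-z)\qquad\text{on }\mathcal B(z,\rho_k),\quad z\in Z_k.\tag{3}$$

*Block $k$* consists of $N_k$ repetitions of round $k$, where

$$\delta e^{-N_k}<\rho_{k+1}.\tag{4}$$

Let $f$ be the concatenation of blocks $1,2,\dots$. It is smooth in $(s,y,\varrho)$ and constant in $\varrho$ for $\varrho\ge\epsilon$. It does not depend on $\varrho$ at all when $\|y\|\le\delta$.

**Theorem 2.** *Under Assumption 2, for every $y(0)\in\mathcal X_\epsilon$ the equation $y'=f(s,y,\mathrm d_{\mathcal O}(y))$ has a unique solution on $[0,\infty)$, and:*

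1. *$\mathrm d_{\mathcal O}(y(s))>\epsilon-3\delta$ for all $s$;*
2. *$y(s)$ converges to a point of $Z\cup\{q\}$, and $y'(s)\to0$;*
3. *if $\|y(0)\|<\rho_1$, then $y'=-\mu(s)y$ for all $s$.*

*Proof.* See Appendix B. ∎

Next we compress both time and a ball around the goal. For a gain $K>0$, let

$$\alpha(t):=\frac{T}{T-t},\qquad s(t):=KT\ln\alpha(t),\qquad\text{so that }\ \dot s=K\alpha .$$

Choose a smooth nonincreasing function $\phi$ that equals $1$ on $[0,\delta/2]$ and $0$ on $[\delta,\infty)$. For $0\le t<T$, define

$$\Psi_t(y):=\Big(1-\frac tT\,\phi(\|y\|)\Big)y .$$

This radial diffeomorphism is the identity for $\|y\|\ge\delta$, and it equals $y/\alpha(t)$ for $\|y\|\le\delta/2$. Also $\Psi_0=\mathrm{id}$. Its Jacobian is symmetric, with eigenvalues between $1/\alpha(t)$ and $\kappa:=1+\delta\max|\phi'|$. Therefore

$$\|D\Psi_t\|\le\kappa,\qquad\|(D\Psi_t)^{-1}\|\le\alpha(t),\qquad\|\partial_t\Psi_t\|\le\delta/T.\tag{5}$$

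The planner is

$$h^*(t,x,\varrho):=K\alpha(t)\,D\Psi_t(y)\,f(s(t),y,\varrho)+\partial_t\Psi_t(y),\qquad y:=\Psi_t^{-1}(x).\tag{6}$$

**Theorem 3.** *Let $m\ge2$, $T>0$ and $0<\delta\le\epsilon/4$. The function $h^*$ is smooth on $[0,T)\times\mathbb R^m\times\mathbb R$, constant in $\varrho$ for $\varrho\ge\epsilon$, and independent of the environment. For every $\mathcal O$ satisfying Assumption 2 and every $x(0)\in\mathcal X_\epsilon$, the equation*

$$\dot x=h^*(t,x,\mathrm d_{\mathcal O}(x))\tag{7}$$

*has a unique solution on $[0,T)$, and:*

1. *$\mathrm d_{\mathcal O}(x(t))>\epsilon-3\delta$ for all $t<T$;*
2. *$\|x(t)\|\le\delta(T-t)/T$ for all $t$ close enough to $T$, so $x(t)\to0$ as $t\to T$;*
3. *$\sup_{t<T}\|\dot x(t)\|<\infty$, with a bound that may depend on $\mathcal O$ and $x(0)$.*

*Proof.* The properties of $h^*$ follow from those of $f$ and $\Psi_t$.

Put $x=\Psi_t(y)$. Either $x=y$, or both points lie in $\mathcal B(0,\delta)$, where $f$ ignores the reading. Hence $f(s,y,\mathrm d_{\mathcal O}(x))=f(s,y,\mathrm d_{\mathcal O}(y))$. By the chain rule, (7) is equivalent to the system of Theorem 2 in the time $s=s(t)$, with $y(0)=x(0)$. Item 1 follows from Theorem 2(1), because $\mathrm d_{\mathcal O}>\epsilon-\delta$ on $\mathcal B(0,\delta)$.

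By Theorem 2(2), $\|y(s)\|<\delta/2$ for all large $s$. For $t$ close to $T$ we thus have

$$x=\frac{T-t}{T}\,y,\qquad \dot x=Ky'-\frac yT .$$

The first identity gives item 2. The second gives item 3, since $y'\to0$ and $\dot x$ is continuous on $[0,T)$. ∎

**Remark 1.** An existing planner can be kept on most initial positions. Fix $\mathcal O$, and let a locally Lipschitz field $h$ leave $\mathcal X_\epsilon$ invariant and steer almost every point of it to the goal, as in [1, Theorem 2]. During $[0,T/2]$, run $h$ for a stretched time $s_0$. Then run (6) with horizon $T/2$.

Every initial position reaches the goal at time $T$, by Theorem 3. By dominated convergence, the measure of the initial positions that are outside $\mathcal B(0,\rho_1)$ at time $T/2$ tends to zero as $s_0\to\infty$. All the others follow the path of $h$ and finish along a straight segment, by Theorem 2(3).

**Remark 2.** A reactive planner of the form $\alpha(t)h(x)$, with $h$ continuous and $\mathcal X_\epsilon$ invariant, cannot converge globally in all disc worlds. Compare a large empty planar arena with the same arena containing one disc, far from the walls and the goal. The two fields agree on a circle around the disc that is just out of sensing range.

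If the first field has no zero on or inside this circle, its winding number along the circle is $0$. On the boundary of the disc's safety margin, the second field never points into the margin. So it either vanishes somewhere on that boundary or has winding number $1$ along it. In every case, one of the two fields has a stationary point other than the goal.

### C. Prescribed-time tube-following control

Let $m=2$. Let $x_d$ solve (7) with $x_d(0)=x(0)$. For $t\ge T$, set $x_d(t):=0$ and $\alpha(t):=1$. With $x_e:=x-x_d$, apply

$$u=R^{-1}(\theta)\Big(\dot x_d-k_1\alpha(t)x_e-\frac{k_2\,x_e}{\delta^2-\|x_e\|^2}\Big).\tag{8}$$

This is the controller of [1], without the truncation of its gain before the deadline. The estimate below is a standard prescribed-time argument [18].

**Theorem 4.** *Let Assumptions 1 and 2 hold, and let $k_1T>1$ and $k_2>0$. Then (8) solves Problem 1: for every $x(0)\in\mathcal X_\epsilon$, the input is bounded on $[0,\infty)$, $x(T)=0$, and $\mathrm d_{\mathcal O}(x(t))>\epsilon-4\delta$ for all $t\ge0$. Moreover, $\|x(t)\|\le\min\{\delta,d/k_1\}$ for $t\ge T$.*

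*Proof.* As long as $\xi:=\|x_e\|<\delta$, equations (1) and (8) give, almost everywhere,

$$\dot\xi\le-k_1\alpha\xi-\frac{k_2\xi}{\delta^2-\xi^2}+d.\tag{9}$$

Choose $\bar\xi\in(0,\delta)$ with $k_2\bar\xi/(\delta^2-\bar\xi^2)>d$. By (9), a solution that starts with $\xi=0$ keeps $\xi\le\bar\xi$. So the barrier term in (8) stays bounded.

1) On $[0,T)$, the function $d(T-t)/(k_1T-1)$ solves $\dot\xi=-k_1\alpha\xi+d$. By comparison,

$$\xi(t)\le\frac{d\,(T-t)}{k_1T-1}.$$

Hence $\alpha x_e$ is bounded and $x_e\to0$ as $t\to T$. By Theorem 3, $u$ is bounded on $[0,T)$, and the solution extends to $T$ with $x(T)=0$.

2) On $[T,\infty)$, inequality (9) with $\xi(T)=0$ gives $\xi\le\min\{\bar\xi,d/k_1\}$. So $u$ is bounded there too.

On both intervals, $\mathrm d_{\mathcal O}(x)\ge\mathrm d_{\mathcal O}(x_d)-\xi>\epsilon-4\delta$. ∎

**Remark 3.** As in [1], the planner uses the distance at the reference point $x_d$. A scan taken at $x$ provides it. Indeed, the open ball around $x_d$ of radius $\min\{\mathrm d_{\mathcal O}(x_d),\epsilon\}$ is free, convex and contains $x$, so its boundary is visible from $x$.

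### D. Prescribed-time navigation without a reference trajectory

In Theorem 4 the disturbance does not act on the planner. One might suspect that it would otherwise destroy global convergence, by holding the robot undecided behind an obstacle. The next result shows that this can be prevented.

Let $b_j=1$ if $D_j$ is clear, and $b_j=0$ otherwise. A *scan feedback* is a finite sum

$$v(t,x)=\sum_j b_j\,v_j(t,x),$$

where each $v_j$ is smooth on $[0,T)\times\mathbb R^m$, independent of $\mathcal O$, and supported in $D_j$.

Such a feedback is reactive. For $j\ge1$, the bit $b_j$ is needed only when $x\in D_j$. It records whether the closed ball of radius $\epsilon-\delta$ around $p_j$ misses $\mathcal O$. This ball is convex, contains $x$, and lies within distance $\epsilon$ of $x$. So a scan of $\mathcal O$ from $x$ with range $\epsilon$ determines $b_j$.

**Theorem 5.** *Let $m,T,\epsilon,\delta$ be as in Theorem 3, and let $\Lambda,\bar d>0$ be given. There are a scan feedback $v$ and a constant $C$ with the following property. Let $\mathcal O$ satisfy Assumption 2 with $\mathcal X\subset\mathcal B(0,\Lambda)$, let $x(0)\in\mathcal X_\epsilon$, and let $w$ be measurable with $\|w(t)\|\le\bar d$. Then the solution of $\dot x=v(t,x)+w$ satisfies:*

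1. *$\mathrm d_{\mathcal O}(x(t))>\epsilon-2\delta$ for $t<T$, and $x(t)\to0$ as $t\to T$;*
2. *$\sup_{t<T}\|v(t,x(t))\|<\infty$;*
3. *$\|v(t,x(t))\|\le C\alpha(t)$ and $\int_0^T\|v(t,x(t))\|\,dt\le C$.*

For the WMR with $d\le\bar d$, take $u=R^{-1}(\theta)v(t,x)$ before $T$, and (8) with $x_d=0$ afterwards.

*Proof.* 1) *Construction.* Let $\mathcal S$ be the finite family of patterns whose cells have their centers in $\mathcal B(0,\Lambda)$. Shrink the cells to compact sets $D_j'\subset D_j$ that still cover $\mathbb R^m$, and put $C_S:=\bigcup_{j\in S}D_j'$. If $S$ is the pattern of $\mathcal O$, then $S\in\mathcal S$ and $\mathcal X_\epsilon\subset C_S$.

By Theorem 1(3), some $\iota_S\in G(U_S)$ maps a point of $U_S\setminus C_S$ to $q$. Then $V_S$ is defined on the compact set $\iota_S(C_S)$. Choose a regular value $c_S$ of $V_S$ above its maximum on that set, and let $Y_S:=\{V_S\le c_S\}$. Fix $k$ so large that, for all $S\in\mathcal S$,

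$$S\in\mathcal S_k,\qquad c_S\le k,\qquad Z\cap Y_S\subset Z_k .$$

For $s\in[0,1]$, run a word with $S$-values $\iota_S$, which Lemma 1 provides with $P=\emptyset$. Then repeat round $k$ forever. Execute every gate $(j,\psi)$ by running a generator of $\psi$ multiplied by $b_j$. Call the resulting field $\tilde f(s,y)$, and define $v$ by (6) with $\tilde f$ in place of $f$. Since $\Psi_t$ preserves every cell, $v$ is a scan feedback. The gain $K$ is fixed in part 3.

One constant $M$ bounds $\tilde f$ and its Lipschitz constant in $y$, for all $\mathcal O$. On $U_S$, the field depends only on the pattern $S$, and its flow preserves $U_S$. Its map over $[0,1]$ is $\iota_S$. By (2), its map over each later unit interval is $\Phi:=\Phi^1_{S,k}$. On $Y_S$, this is the time-one map of $-\nabla V_S$. Finally, $\tilde f$ vanishes on $Z_k$ for $s\ge1$.

2) *Small perturbations.* Consider $y'=\tilde f(s,y)+\tilde w$ with $\|\tilde w\|\le\eta$ and $y(0)\in C_S$. Call the interval $[n,n+1]$ *quiet* if $\|y\|<\delta/2$ throughout it. We show that, for small $\eta$, the solution stays in $U_S$ and the number of non-quiet intervals is uniformly bounded. The argument is of Conley's type [24].

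By Grönwall's inequality, over a unit interval $y$ stays within $\nu:=\eta e^M$ of the unperturbed solution with the same starting point. Let $\mathcal N:=\bigcup_{z\in Z_k}\mathcal B(z,\delta e^{-M}/10)$. Suppose that $\nu\le\delta/10$, $n\ge1$ and $y(n)\in\mathcal N$. Then $y$ stays within $\delta/5$ of a point of $Z_k$ on $[n,n+1]$, so this interval is quiet.

The compact set $Y_S\setminus\mathcal N$ contains no critical point. Hence $V_S-V_S\circ\Phi\ge2\gamma$ on it for some $\gamma>0$. Choose regular values

$$c^0<c^1<\dots<c^{I}=c_S,\qquad c^0<\min V_S,\qquad c^i-c^{i-1}<\gamma .$$

The map $\Phi$ sends $\{V_S\le c^i\}$ to a compact subset of the open set $\{V_S<c^i\}$. By compactness, one $\eta>0$ with $\nu\le\delta/10$ ensures the following for all $S\in\mathcal S$.

- Points within $\nu$ of an unperturbed trajectory from $C_S$ over $[0,1]$, or from $Y_S$ over $[1,2]$, lie in $U_S$.
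- Points within $\nu$ of $\iota_S(C_S)$ lie in $Y_S$.
- For each $i$, points within $\nu$ of $\Phi(\{V_S\le c^i\})$ lie in $\{V_S\le c^i\}$.
- The values of $V_S$ at two points of $Y_S$ within $\nu$ of each other differ by at most $\gamma$.

Thus $y$ stays in $U_S$, and $y(n)\in Y_S$ for all $n\ge1$. Let $i(n)$ be the least $i$ with $V_S(y(n))\le c^i$. By the third property, $i(n)$ never increases. If $y(n)\notin\mathcal N$, then $V_S(y(n+1))\le V_S(y(n))-\gamma$, and so $i(n+1)<i(n)$. Counting $[0,1]$ as well, at most $I+1$ intervals are not quiet. Let $I^*$ be the maximum of $I+1$ over $\mathcal S$.

3) *Return to real time.* Take $K:=\bar d/\eta$. In the variables $s$ and $y=\Psi_t^{-1}(x)$, the closed loop is the system of part 2 with

$$\tilde w=\frac{(D\Psi_t)^{-1}w}{K\alpha}.$$

By (5), $\|\tilde w\|\le\eta$. Hence $x$ stays in $U_S$, where $\mathrm d_{\mathcal O}>\epsilon-2\delta$.

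On quiet intervals, $\|x\|\le\delta/(2\alpha)$ and $\|v\|\le KM+\delta/T$. All late intervals are quiet, which proves items 1 and 2. At all times, $\|v\|\le\kappa MK\alpha+\delta/T$. Since $K\alpha\,dt=ds$,

$$\int_0^T\|v\|\,dt\le I^*\kappa M+KMT+\delta .$$

This proves item 3. ∎

## IV. Limits of Continuous Feedback

Theorems 3 and 5 assert neither stability nor a speed bound common to all trajectories. The following finite-time form of the classical obstruction [9], [10] shows that neither can be added.

**Proposition 1.** *Let Assumption 2 hold, and let $\mathcal X_\epsilon$ contain a closed curve that is not contractible in $\mathcal X$. Let $v(t,x)$ be continuous on $[0,T)\times\mathcal X$ and locally Lipschitz in $x$. Suppose that every solution of $\dot x=v(t,x)$ with $x(0)\in\mathcal X_\epsilon$ stays in $\mathcal X$ and tends to $0$ as $t\to T$. Then:*

1. *for every $t<T$, one of these solutions has $\|x(t)\|\ge\epsilon$;*
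2. *for every $p\in(1,\infty]$, the norms $\|\dot x\|_{L^p(0,T)}$ are unbounded over these solutions;*
3. *for every $\rho>0$, one of these solutions visits $\mathcal B(0,\rho)$ and is later outside $\mathcal B(0,\epsilon)$.*

*Proof.* The flow up to time $t$ is a homotopy of the curve within $\mathcal X$. The image curve cannot lie in the convex set $\mathcal B(0,\epsilon)\subset\mathcal X$, which gives item 1.

For the solution in item 1, Hölder's inequality gives

$$\epsilon\le\int_t^T\|\dot x\|\le(T-t)^{1-1/p}\,\|\dot x\|_{L^p(0,T)}.$$

Letting $t\to T$ proves item 2.

The sets of initial points whose solutions visit $\mathcal B(0,\rho)$ before time $t$ are open in $\mathcal X_\epsilon$. They increase with $t$ and cover this compact set. So all solutions visit the ball before some common time $t_1<T$. Item 1 at time $t_1$ gives item 3. ∎

In particular, the uniform $L^1$ bound of Theorem 5 extends to no $p>1$. By item 1, its bound $C\alpha(t)$ cannot be replaced by $C\alpha(t)^\beta$ with $\beta<1$, because the latter is integrable on $[0,T)$.

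## V. Conclusion

In a bounded static environment with exact measurements, one smooth time-varying range feedback reaches the goal at a prescribed time from every position connected to it with the required clearance. Tube following transfers this to a WMR under bounded matched disturbances of unknown size. With a local scan and known bounds on the disturbance and the workspace, no reference trajectory is needed.

These guarantees have a cost. The planner of [1] has a closed form, a stable goal, and needs no sensing of the walls. Ours senses the walls, may enter the safety margin by up to $3\delta$, and can make long and fast excursions. We have no estimate of the length of the words in Lemma 1, and we report no simulations. It remains open whether short explicit words exist, and whether Theorem 5 holds with the scalar reading alone or with an unknown disturbance bound.

## Appendix A: Proof of Lemma 2

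The proof is an infinite cancellation argument of Eilenberg–Mazur type. Put $\Omega:=U_S\setminus\{q\}$, which is connected.

*Step 1: finitely many critical points.* Let $p_0=0$, and let $\delta_j$ be the radius of $D_j$. The function

$$W_0(y):=\Big(\sum_{j\in S}\max\{0,\delta_j^2-\|y-p_j\|^2\}^2\Big)^{-1}+\|y-q\|^{-2}$$

is $C^1$ and semialgebraic on $\Omega$, and it has compact sublevel sets. Its critical set is semialgebraic, hence a finite union of connected smooth submanifolds [23, Ch. 2]. On each of them $W_0$ is constant. So there are finitely many critical values, and the critical set is compact.

Smooth Morse functions are dense in the strong $C^1$ topology [21, Chs. 2 and 6]. Choose one, $W$, such that $|W-W_0|<1$ everywhere and $\|\nabla W-\nabla W_0\|<\|\nabla W_0\|$ outside a compact set. Then $W$ has compact sublevel sets and finitely many critical points.

*Step 2: moving them into $Z$.* To each critical point assign its own row $a$, with $\lambda_a$ equal to its Morse index. The Morse lemma gives a germ of a diffeomorphism that maps $z_{a,1}$ to the critical point and pulls $W$ back to $Q_{z_{a,1}}$ plus a constant. After reflecting one coordinate if necessary, this germ preserves orientation.

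By Theorem 1(3), one element of $G(\Omega)$ has all these germs. Replace $W$ by its composition with this element. The critical points of $W$ are now the first points of the assigned rows, and they have the required local form.

*Step 3: creating the other points of $Z$.* In each assigned row, pair the positions $(2,3),(4,5),\dots$. In every other row, pair $(1,2),(3,4),\dots$. The two indices in each pair differ by one.

The segments that join the pairs are disjoint and accumulate only at $q$. Each has positive distance from the union of $\{q\}$, the other segments and the critical points of $W$. Thicken it to an open convex set $E$ by one third of this distance. The sets $E$ are disjoint, have compact closure in $\Omega$, form a locally finite family in $\Omega$, and contain no critical point of $W$.

In each $E$, take a small chart in which $W$ is the first coordinate plus a constant. By [22, Lemma 8.2], for every $0\le\lambda<m$ there is a smooth function on $\mathbb R^m$ that equals the first coordinate outside a compact set and has exactly two critical points, nondegenerate and of indices $\lambda$ and $\lambda+1$. Insert a rescaled copy with the indices of the pair, so small that $W$ changes by less than $1$, and only on a compact subset of $E$. As in Step 2, compose with an element of $G(E)$ to place the two new critical points at the points of the pair, in the required local form.

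By local finiteness, the resulting function $V_S$ is smooth, and its critical set is $Z$. It equals $W$ outside the sets $E$, and $V_S\ge\inf_EW-1$ on each $E$. Therefore $\{V_S\le c\}$ is a closed subset of the union of $\{W\le c\}$ and the closures of the finitely many sets $E$ that meet $\{W\le c+2\}$. This union is compact. ∎

## Appendix B: Proof of Theorem 2

On bounded intervals of $s$, the closed-loop field is bounded and Lipschitz in $y$. So solutions are unique and exist for all $s\ge0$. The field vanishes wherever $\mathrm d_{\mathcal O}\le\epsilon-3\delta$, because such points lie outside $D_0$ and both multipliers $\zeta$ and $\zeta_k$ vanish there. By uniqueness, no solution from $\mathcal X_\epsilon$ reaches such a point. This proves item 1.

*Capture.* Suppose that, at the start of block $k$, some $z\in Z_k$ satisfies

$$\|y-z\|<\rho_k,\qquad J_z(y-z)=y-z.\tag{10}$$

By (3) and uniqueness, $y'=-\mu(s)(y-z)$ throughout the block. At its end, $\|y-z\|<\delta e^{-N_k}<\rho_{k+1}$ by (4). Thus (10) holds again at the start of block $k+1$. By induction, $y'=-\mu(s)(y-z)$ for all later $s$, so $y\to z$ and $y'\to0$.

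Taking $k=1$ and $z=0$, where $J_z=I_m$, proves item 3. All fields vanish at $q$, so the solution from $q$ is constant. It remains to show that every other solution satisfies (10) for some $k$ and $z$.

*Net maps of the rounds.* Let $S$ be the pattern of $\mathcal O$. By Lemma 3, a gate whose cell is not clear acts as the identity. A gate whose cell is clear, but has index outside $S$, fixes $U_S$ pointwise. A gate with $j\in S$ acts as a homeomorphism supported in $D_j\subset U_S$, whether or not it is executed exactly. The first half of a round is supported in $D_0$. All these maps fix $q$. Hence $y(n)\in U_S\setminus\{q\}$ for every integer $n\ge0$.

The set $S$ is finite, and $\mathrm d_{\mathcal O}(p_j)>\epsilon-\delta$ for all $j\in S\setminus\{0\}$. So for all large $k$, we have $S\in\mathcal S_k$ and $\mathrm d_{\mathcal O}(p_j)\ge\epsilon-\delta+3\omega_k$ for these $j$. By Lemma 3 and (2), round $k$ then acts on $U_S$ as

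$$\big(\Phi^1_{S,k}\circ\Phi_k^{-1}\big)\circ\Phi_k^1=\Phi^1_{S,k}.$$

*Convergence.* These maps do not increase $V_S$. So the points $y(n)$ eventually lie in a fixed compact sublevel set $\{V_S\le c\}$. For $k\ge c$, the map $\Phi^1_{S,k}$ agrees on this set with the time-one map of $-\nabla V_S$. From some $n$ on, the points $y(n)$ are therefore samples of a single gradient trajectory.

The sublevel set contains finitely many critical points, so this trajectory converges to one of them, say $z\in Z$. Near $z$, the gradient system is the linear system $y'=-J_z(y-z)$. Convergence then forces, for all large $n$,

$$J_z\big(y(n)-z\big)=y(n)-z,\qquad y(n+1)-z=e^{-1}\big(y(n)-z\big),\qquad\|y(n)-z\|<\delta .$$

Choose $k$ so large that $z\in Z_k$ and these relations hold from the start of block $k$ on. By (4), condition (10) holds at the start of block $k+1$. This proves item 2. ∎
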